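# How far can one improve on matching prior to a Difference in Differences analysis when errors are stationary but serially correlated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ham and Miratrix showed that matching on past outcomes before a Difference in Differences (DiD) analysis has a benefit and a cost. It removes a share of the bias equal to the outcome's reliability, and it adds a regression-to-the-mean term. We ask how much better any method can do. We keep their Gaussian linear model, without observed covariates, but let the errors be stationary with unknown serial correlation. There are $n$ units per group and $T\ge2$ pre-treatment periods.

With one latent confounder and stable pre-treatment slopes, a time-symmetric matching design has no bias cost. The limit on the benefit, however, applies beyond matching. If the break in parallel trends is $o(n^{-1/4})$, no estimator that avoids over-correcting can asymptotically remove more than the reliability of $T+1$ periods.

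We then find minimax rates, assuming bounded parameters and confounders that affect the pre-treatment outcomes strongly enough. Over a class of short-memory errors, the rate is $n^{-1/2}+T^{-1/2}n^{-1/4}$ with one confounder. With two or more (and $T\ge5$) it is $n^{-1/2}+T^{-1}$, so the order $1/T$ of the bias of ordinary matching cannot be improved. We also give sharp regret rates for guidelines on whether to match. With two confounders and even $T\ge6$, we construct two populations with the same observable law such that DiD is unbiased only in the first and matching only in the second.

## 1 Introduction

Bartanen, Grissom and Rogers (2019) estimated the effect of principal turnover on student achievement by matching schools on past test scores and then running a DiD analysis. Matching makes the groups more alike, but it can also bias a DiD analysis that was valid to begin with (Daw and Hatfield, 2018).

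Ham and Miratrix (2022), henceforth HM, quantified both effects. Suppose a latent confounder has imbalance $\delta$, and its slope moves from $\beta$ to $\beta+\Delta$ at the time of treatment. Unmatched DiD has bias $\Delta\delta$. With independent errors, matching on past outcomes of reliability $r$ changes the bias to

$$
\underbrace{\Delta\delta(1-r)}_{\text{leftover}}+\underbrace{\beta\delta(1-r)}_{\text{cost}}. \tag{1}
$$

Are these terms defects of matching, or limits of the data? With independent errors they are defects, since using one lag as an instrument for another removes both. But errors in DiD studies are usually serially correlated (Bertrand, Duflo and Mullainathan, 2004). We answer the question for stationary errors whose correlation is unknown.

Earlier work falls into three groups. The first compares particular estimators (Chabé-Ferret, 2015; Ding and Li, 2019; HM). Recently, Ge and Ham (2025) added variances to HM's comparison, keeping independent errors. Park and Sasaki (2026) gave conditions under which a hybrid of matching and DiD has the least regret among three estimands.

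The second group builds consistent estimators for latent factor models. These rely on white-noise errors or regressors that serve as instruments (Ahn, Lee and Schmidt, 2001; Callaway and Karami, 2023), on independence between blocks of errors (Imbens, Kallus and Mao, 2021; Ishimaru, 2026), or on a long pre-treatment history (Arkhangelsky and Hirshberg, 2023). The third shows, in other settings, that a failure of first-order identification leads to $n^{-1/4}$ rates (Sargan, 1983; Rotnitzky et al., 2000). We know of no earlier lower bound for HM's problem that covers all estimators or all decision rules.

In Section 4 we find that, with one confounder and stable pre-treatment slopes, the two terms of (1) behave differently. A change of design removes the cost. The leftover remains: for small $\Delta$, the bias reduction of *every* estimator is proportional to reliability.

Section 5 gives matching upper and lower bounds on estimation error. HM suggest that a single latent confounder is nearly general, but under serial correlation this is far from true. With one confounder the effect is identified, although it can be learned only slowly. With two it need not be identified, and under short memory ordinary matching already has the best possible rate. Section 6 determines how well any guideline can choose between matching and not matching. Section 7 returns to principal turnover.

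## 2 Motivating Application: Principal Turnover

The Missouri data studied by HM cover about 2,400 schools, with $T=6$ pre-treatment years. After adjusting for covariates, HM estimate a post-treatment slope of $0.58$, a ratio of pre- to post-treatment slopes of $0.936$, a reliability of $0.937$, and an imbalance of $-0.11$.

These values put the absolute bias at $0.0041$ without matching on past scores and $0.0040$ with it. Matching removes 94% of the original bias, and its cost puts almost all of that back. We would like to know whether one can keep the 94%, and whether any method could also remove the rest.

## 3 A Working Model with Serially Correlated Errors

### 3.1 The Linear Model

We observe $n\ge4$ treated units ($Z_i=1$) and $n$ controls ($Z_i=0$), all independent, at times $t=0,\dots,T$, where $T\ge2$. The outcomes follow

$$
Y_{it}=\alpha_t+\beta_t^\top\theta_i+\tau Z_i\,1(t=T)+\epsilon_{it},\qquad \theta_i\sim N(Z_i\delta,I_q). \tag{2}
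$$

The error vector is independent of $\theta_i$ and is $N(0,\Gamma)$, with $\Gamma_{st}=\gamma_{|s-t|}$. A *population* is a choice of all these parameters, and the target is $\tau$. Taking $\Gamma=\gamma_0I$ gives HM's model with no covariates and a constant effect. Our lower bounds carry over to any larger model.

The within-group covariances and the untreated gaps between the groups are

$$
\Sigma_{st}=\beta_s^\top\beta_t+\gamma_{|s-t|},\qquad g_t=\beta_t^\top\delta .
$$

Let $\hat\Sigma$ be the sample covariance of the controls. Let $\hat g_t$ be the difference in sample means at time $t<T$, and let $\hat D$ be the difference at time $T$. Since $E\hat D=\tau+g_T$, the task is to learn $g_T$.

### 3.2 Parallel Trends and Reliability

When $q=1$ we measure the break in parallel trends by $\Delta=\beta_T-\beta_{T-2}$. Some results use HM's stability condition.

**Assumption 1 (One confounder with stable slopes).** We have $q=1$ and $\beta_0=\dots=\beta_{T-1}=\beta\ne0$, so that $\beta_T=\beta+\Delta$.

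Under Assumption 1, put $\Omega=\beta^2\mathbf 1\mathbf 1^\top+\Gamma$. Write $\Omega_k$ and $\Gamma_k$ for leading $k\times k$ blocks. For positive definite $\Gamma$, the *reliability of $k$ periods* is

$$
r_k=\beta^2\,\mathbf 1^\top\Omega_k^{-1}\mathbf 1=1-\big(1+\beta^2\,\mathbf 1^\top\Gamma_k^{-1}\mathbf 1\big)^{-1},\qquad 1\le k\le T+1 .
$$

This is the within-group $R^2$ of $\theta$ on $k$ consecutive outcomes with slope $\beta$. With independent errors it equals HM's $k\beta^2/(k\beta^2+\gamma_0)$.

### 3.3 The Estimators

Unmatched DiD is $\hat\tau_{\rm DiD}=\hat D-T^{-1}\sum_{t<T}\hat g_t$. We denote its bias by $b_{\rm DiD}$.

Let $W$ be $Y_T$ minus a baseline. Perfect matching on a vector $M$, followed by a comparison of $W$, has expectation

$$
E\{W-\mu(M)\mid Z=1\},\qquad \mu(M)=E(W\mid M,Z=0).
$$

*Ordinary matching* takes $M=Y_{\rm pre}=(Y_0,\dots,Y_{T-1})$, and we denote its bias by $b_{\rm match}$. Here $\mu$ is linear. So in finite samples we use the regression form $\hat\tau_{\rm match}=\hat D-\hat\pi^\top\hat g_{\rm pre}$, where $\hat\pi$ is the least squares slope of $Y_T$ on $Y_{\rm pre}$ among the controls.

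Let $B$ have rows $\beta_0^\top,\dots,\beta_{T-1}^\top$. Let $\phi=\Gamma_T^{-1}(\gamma_T,\dots,\gamma_1)^\top$ be the coefficient for predicting $\epsilon_T$ from the earlier errors, and let $\sigma^2$ be the prediction error variance.

**Lemma 3.1 (Bias of ordinary matching).** If $\Gamma$ is positive definite, then

$$
b_{\rm match}=(\beta_T-B^\top\phi)^\top(I+B^\top\Gamma_T^{-1}B)^{-1}\delta .
$$

Under Assumption 1, $b_{\rm DiD}=\Delta\delta$ and $b_{\rm match}=\{\Delta+\beta(1-\mathbf 1^\top\phi)\}\,\delta(1-r_T)$.

This extends (1) to correlated errors. Its proof, and those for Section 4, are in Appendix A.

## 4 The Cost and the Benefit with One Confounder

### 4.1 Removing the Cost

Define *mirror matching* as matching on the sums $Y_t+Y_{T-t}$ for $1\le t\le T/2$, and then comparing $W=Y_T-Y_0$. The design uses only pre-treatment outcomes and needs no knowledge of $\Gamma$.

**Theorem 4.1 (Matching without regression to the mean).** Under Assumption 1, for every positive definite stationary $\Gamma$, perfect mirror matching has bias $\Delta\delta(1-r_{T-1})$.

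Mirror matching is therefore never more biased than unmatched DiD. Matched controls still regress to the mean, but they do so equally forward to time $T$ and backward to time $0$.

Both ingredients have precedents. Symmetric differencing is used to cancel selection on transitory earnings by Ashenfelter and Card (1985) and Chabé-Ferret (2015). Matching on one period and differencing against another is the hybrid design studied by Park and Sasaki (2026). Here the symmetry cancels the selection that the matching itself creates.

### 4.2 The Limit on the Benefit

Take a population $P$ that satisfies Assumption 1 with $\Gamma$ positive definite, and put $\rho=r_{T+1}$. For $u\in(1-1/\rho,\,1)$, let $v=u/(1-u)$ and define the *twin* $P'$ by keeping $\alpha$ and setting

$$
\beta'=\beta\sqrt{1-u},\quad \delta'=\frac{\delta}{\sqrt{1-u}},\quad \Delta'=\frac{\Delta}{\sqrt{1-u}},\quad \gamma_k'=\gamma_k+u\beta^2,\quad \tau'=\tau-\Delta\delta v. \tag{3}
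$$

This moves variance between the confounder and the error, as in the classical non-identification of normal errors-in-variables models (Reiersøl, 1950). In our panel the move is detectable, but only at second order in $\Delta$.

**Lemma 4.2 (Twins).** The twin has positive definite $\Gamma'$ and reliability $\rho'=(1-u)\rho$. Its observable means and covariances equal those of $P$, except that $\Sigma'_{TT}=\Sigma_{TT}+\Delta^2v$. The total variation distance between the two laws of the sample is at most $\sqrt n\,\Delta^2|v|/\sigma^2$, and at most half of this if $u\ge0$.

For any estimator $\hat\tau$, define the share of the DiD bias that it removes as

$$
F=1-\frac{\hat\tau-\tau}{\Delta\delta}.
$$

Thus $F>1$ means over-correction. Write $F'$ for the same share in the twin.

**Theorem 4.3 (Bias reduction is proportional to reliability).** Fix $T$, $\beta$, $\delta\ne0$ and a positive definite $\Gamma$. Let $P_n$ satisfy Assumption 1 with break $\Delta_n\ne0$, where $n^{1/4}\Delta_n\to0$. For fixed $\rho'\in(0,1)$, let $P_n'$ be its twin of reliability $\rho'$.

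(a) For every estimator, the total variation distance between the law of $F/\rho$ under $P_n$ and the law of $F'/\rho'$ under $P_n'$ tends to zero.

(b) If an estimator has $F'\le1+o_p(1)$ for every $\rho'$, then $F\le\rho+o_p(1)$ under $P_n$.

(c) If also $\sqrt n|\Delta_n|\to\infty$, then $F\to\rho$ and $F'\to\rho'$ in probability for

$$
\hat\tau_*=\hat\tau_{\rm DiD}-\big(\hat\Sigma_{T-1,T}-\hat\Sigma_{T-2,T-1}\big)\,\hat g_{T-1}\;\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1 .
$$

Part (b) uses twins with $u<0$, so it requires that negative error covariances not be ruled out. Part (a) applies to each twin separately.

### 4.3 Takeaways

With one confounder and stable slopes:

1. Ordinary matching removes the share $r_T$ of the bias and adds a cost.
2. Mirror matching removes the share $r_{T-1}$ and adds nothing.
3. For breaks between $n^{-1/2}$ and $n^{-1/4}$, the largest share that can be removed without risk of over-correction is exactly $r_{T+1}$.

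For such breaks, HM's reliability factor is within one time period of the best possible.

## 5 Optimal Rates with One and with Several Confounders

We now drop Assumption 1. Fix $K\ge10$. The constants $c$ and $C$, and those implied by $\asymp$, depend only on $K$.

Let $m=\lceil T/4\rceil$. Let $\mathcal E$ and $\mathcal L$ be the first $m$ and last $m$ pre-treatment periods, and put $G_{\mathcal E}=m^{-1}\sum_{t\in\mathcal E}\beta_t\beta_t^\top$, with $G_{\mathcal L}$ defined likewise. For $0\le\omega\le K$, the class $\mathcal P_q(\omega)$ contains the populations with at most $q$ confounders that satisfy:

1. *Boundedness:* $\|\delta\|$, $\gamma_0$ and all $\|\beta_t\|$ are at most $K$.
2. *Strength:* $\|\beta_t\|\ge1/K$ for $t<T$, and $G_{\mathcal E},G_{\mathcal L}\succeq K^{-2}I$.
3. *Limited persistence:* $T^{-1}\sum_{k=\lfloor T/2\rfloor}^{T}|\gamma_k|\le\omega$.

Condition 2 excludes the trivial obstacle of a confounder that first appears at time $T$. Condition 3 is vacuous when $\omega=K$.

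The *short-memory class* $\mathcal S_q$ replaces Condition 3 by

$$
\sum_{k=0}^T|\gamma_k|\le K,\qquad \Gamma\succeq K^{-1}I,\qquad \|\phi\|_1\le1-1/K. \tag{4}
$$

Any given stationary AR(1) process satisfies (4) for all $T$ once $K$ is large. Note that $\mathcal S_q\subset\mathcal P_q(K/T)$. The minimax risk of a class is $R(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}E|\hat\tau-\tau|$.

### 5.1 One Confounder Case

**Theorem 5.1 (Minimax rate with one confounder).** For all $T\ge2$, $0\le\omega\le K$ and $0<\eta\le1$,

$$
R\big(\{P\in\mathcal P_1(\omega):\eta\le|\Delta|\le2\eta\}\big)\asymp \frac1{\sqrt n}+\min\Big(\eta\omega,\ \frac1{\eta\sqrt n}\Big).
$$

Moreover, $R(\mathcal P_1(\omega))\asymp n^{-1/2}+\omega^{1/2}n^{-1/4}$. The estimator (6) below, which uses $\omega$ and $K$ but not $\eta$, attains both rates.

The proofs for this section are in Appendix B. When $\omega\asymp1/T$, the term $\eta\omega$ has the order of the leftover in (1). More data improve on that order only once $n$ exceeds about $T^2/\eta^4$.

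To build the estimator, note that stationarity cancels the errors from two contrasts:

$$
A=\Sigma_{T-1,T}-\Sigma_{T-2,T-1}=\beta_{T-1}\Delta,\qquad V=\Sigma_{TT}-\Sigma_{T-2,T-2}=(\beta_T+\beta_{T-2})\Delta .
$$

With $\kappa=\delta/\beta_{T-1}$, it follows that

$$
g_T=g_{T-2}+\kappa A,\qquad A(g_T+g_{T-2})=Vg_{T-1}. \tag{5}
$$

The first identity determines $g_T$ when $A=0$, and the second does so when $A\ne0$. Hence $\tau$ is identified. The idea of correcting gain scores by the growth in variance goes back at least to Kenny (1975).

Let $\hat\kappa$ minimize $\sum_{s\in\mathcal E}|\hat g_s-k\hat\Sigma_{s,T-1}|$ over $|k|\le K^2$. Put $\tilde g=\hat g_{T-2}+\hat\kappa\hat A$, and define

$$
\hat\tau=\hat D-\tilde g-\psi(\hat A)\big\{\hat V\hat g_{T-1}-\hat A(\tilde g+\hat g_{T-2})\big\},\qquad \psi(a)=\frac{\lambda a}{1+\lambda a^2},\quad\lambda=\omega\sqrt n. \tag{6}
$$

This estimator relies on the first identity for small breaks and on the second for large ones.

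### 5.2 Multivariate Case

**Theorem 5.2 (Minimax rate with several confounders).** For $q\ge2$, $T\ge5$ and $0\le\omega\le K$,

$$
R(\mathcal P_q(\omega))\asymp n^{-1/2}+\omega .
$$

In fact, $\mathcal P_2(\omega)$ contains two populations with the same observable law and exactly parallel pre-treatment trends whose effects differ by $0.3\min(\omega,1)$.

In the example, each unit has its own level and its own seasonal swing, as with fall and spring tests. Each confounder can trade variance with the errors as in (3). The two trades go in opposite directions, so their traces in $\Sigma_{TT}$ cancel.

**Corollary 5.3 (Short memory).** For $T\ge2$,

$$
R(\mathcal S_1)\asymp n^{-1/2}+T^{-1/2}n^{-1/4}.
$$

For $q\ge2$ and $T\ge5$,

$$
R(\mathcal S_q)\asymp n^{-1/2}+T^{-1},
$$

and $\hat\tau_{\rm match}$ attains this rate when $n\ge2T+4$.

In both classes, uniform root-$n$ estimation is possible exactly when $T$ is at least of order $\sqrt n$. Ordinary matching reaches the root-$n$ rate at that same point, so no method can get there with a history of smaller order.

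## 6 Limits on Determining When to Match

HM choose between two biased estimators instead of trying to remove the bias, and this could be an easier task. A *guideline* is any data-driven choice between unmatched DiD and ordinary matching. Its *regret* is the absolute bias of the chosen method minus $\min(|b_{\rm DiD}|,|b_{\rm match}|)$.

**Theorem 6.1 (The best possible guideline).**

(a) Let $n\ge4T^2$. Over the members of $\mathcal S_1$ that satisfy Assumption 1, the minimax expected regret is of exact order

$$
n^{-1/2}+\min\big(T^{-2},\,Tn^{-1/2}\big).
$$

(b) Let $T\ge6$ be even. There are two populations in $\mathcal S_2$ with the same observable law and with

$$
(b_{\rm DiD},b_{\rm match})=\Big(0,\frac1{T+1}\Big)\qquad\text{and}\qquad(b_{\rm DiD},b_{\rm match})=\Big(-\frac1{T+1},0\Big).
$$

For every $n$ and $q\ge2$, the minimax expected regret over $\mathcal S_q$ is of exact order $1/T$, and always matching attains it.

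The proof is in Appendix C. Part (a) supports HM's approach. For fixed $T$ the decision can be made with root-$n$ regret, although $\tau$ can be estimated only at rate $n^{-1/4}$. The decision is hardest when $T\asymp n^{1/6}$, where the regret is of order $n^{-1/3}$.

Part (b) shows that a second confounder can make the decision impossible at any sample size. In this example the pre-treatment gap alternates with the season.

## 7 Application: Principal Turnover Revisited

We treat the published values in Section 2 as a single population with independent errors. This is a calibration, not a reanalysis of the data. It gives $\beta=0.543$, $\Delta=0.037$, $\gamma_0=0.119$ and $r_5=0.925$.

| Design | Absolute bias |
|---|---|
| No matching on past scores | 0.0041 |
| Ordinary matching | 0.0040 |
| Mirror matching | 0.0003 |

Mirror matching cuts the bias by a factor of about 13. It does so at a price in precision: the residual variance per unit is about $0.24$, against $0.14$ for ordinary matching.

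The remaining bias is out of reach unless one trusts the independence of the errors. The twin with $u=0.075$ has an effect that differs by $0.0003$. By Lemma 4.2, it stays within total variation distance $1/2$ of the calibrated population until the sample exceeds two million schools. With 2,400 schools, even the twin with $u=1/2$, which has twice the DiD bias, is within distance about $0.2$.

## 8 Concluding Remarks

Under stationary errors, HM's trade-off depends on the number of confounders. With one confounder and stable slopes, the cost of matching is avoidable, while its reliability factor is a limit for all methods at small breaks. With two, an ambiguity as large as the whole cost term can remain with unlimited data.

The rates are worst-case statements, and we have not optimized their constants. The least favorable short-memory errors have covariances of order at most $1/T$ at long lags. An analyst who knows that correlations decay geometrically may take $\omega$ much smaller and obtain faster rates. The positive results assume selection on the latent confounders alone, so they do not cover selection on transitory shocks. Those for one confounder also depend on stationarity holding through time $T$.

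## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.1

Write $\epsilon_T=\phi^\top\epsilon_{\rm pre}+\xi$, where $\xi$ is independent of $(\theta,\epsilon_{\rm pre})$. Up to a constant,

$$
Y_T=\tau Z+\phi^\top Y_{\rm pre}+(\beta_T-B^\top\phi)^\top\theta+\xi .
$$

Matching balances $Y_{\rm pre}$ and $\xi$. Among the controls,

$$
E(\theta\mid Y_{\rm pre})=B^\top(BB^\top+\Gamma_T)^{-1}(Y_{\rm pre}-\alpha_{\rm pre}).
$$

The imbalance left in $\theta$ is therefore

$$
\delta-B^\top(BB^\top+\Gamma_T)^{-1}B\delta=(I+B^\top\Gamma_T^{-1}B)^{-1}\delta .
$$

This gives the general formula. Setting $B=\beta\mathbf 1$ gives the special case. ∎

### A.2 Proof of Theorem 4.1

Up to a constant, $W=\tau Z+\Delta\theta+\epsilon_T-\epsilon_0$. For $1\le t\le T/2$,

$$
\operatorname{Cov}(\epsilon_T-\epsilon_0,\,Y_t+Y_{T-t})=(\gamma_{T-t}+\gamma_t)-(\gamma_t+\gamma_{T-t})=0 .
$$

By normality, $\epsilon_T-\epsilon_0$ is independent of the matched vector $M$. The bias is thus $\Delta$ times the imbalance left in $\theta$.

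Among the controls, $E(\theta\mid Y_1,\dots,Y_{T-1})=\sum_{t=1}^{T-1}a_t(Y_t-\alpha_t)$ with $a=\beta\,\Omega_{T-1}^{-1}\mathbf 1$. A symmetric Toeplitz matrix commutes with reversal of the coordinates, so $a_t=a_{T-t}$. This conditional mean is therefore a function of $M$, and it equals $E(\theta\mid M,Z=0)$. Its mean among the treated is $\beta\delta\sum_ta_t=r_{T-1}\delta$. The imbalance left is $\delta(1-r_{T-1})$. ∎

### A.3 Proof of Lemma 4.2

The map (3) preserves $\Omega$, $\beta\delta$, $\beta\Delta$ and $\tau+\Delta\delta$. Hence it preserves all observable means, and $\rho'=(1-u)\rho$. The matrix $\Gamma'=\Omega-\beta'^2\mathbf 1\mathbf 1^\top$ is Toeplitz. It is positive definite because $\beta'^2\,\mathbf 1^\top\Omega^{-1}\mathbf 1=\rho'<1$.

With $\mathbf j$ the last coordinate vector,

$$
\Sigma=\Omega+\beta\Delta(\mathbf 1\mathbf j^\top+\mathbf j\mathbf 1^\top)+\Delta^2\mathbf j\mathbf j^\top .
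$$

So only $\Sigma_{TT}$ changes, and it changes by $\Delta'^2-\Delta^2=\Delta^2v$.

In each group, the two populations therefore share the law of $Y_{\rm pre}$ and the conditional mean of $Y_T$ given $Y_{\rm pre}$. The conditional variances are $s^2$ and $s^2(1+y)$, where $s^2\ge\sigma^2$ and $y=\Delta^2v/s^2$. The Kullback–Leibler divergence for $2n$ units is

$$
\mathrm{KL}=n\{y-\log(1+y)\}.
$$

This is at most $ny^2/2$ for $y\ge0$, and at most $ny^2$ for $-1/2\le y<0$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives the stated bounds. If $y<-1/2$, the stated bound exceeds one because $n\ge4$. ∎

### A.4 Proof of Theorem 4.3

(a) We have $F/\rho=(\tau+\Delta\delta-\hat\tau)/(\rho\Delta\delta)$. The map (3) preserves both $\tau+\Delta\delta$ and $\rho\Delta\delta$. So $F/\rho$ and $F'/\rho'$ are the same function of the data. By Lemma 4.2, their laws are within $O(\sqrt n\Delta_n^2)\to0$.

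(b) By (a), $F/\rho\le1/\rho'+o_p(1)$ under $P_n$, for every $\rho'<1$. Let $\rho'\uparrow1$.

(c) The covariance contrast in $\hat\tau_*$ equals $\beta\Delta_n+O_p(n^{-1/2})$. Also $\hat g_{T-1}\to\beta\delta$ and $\hat\Sigma\to\Omega$ in probability, and $\hat\tau_{\rm DiD}=\tau+\Delta_n\delta+O_p(n^{-1/2})$. Since $n^{-1/2}=o(|\Delta_n|)$, we obtain $F\to\beta^2\,\mathbf 1^\top\Omega^{-1}\mathbf 1=\rho$. The same argument applies to $P_n'$. ∎

## Appendix B: Proofs for Section 5

### B.1 Preliminaries

*Two-point bounds.* We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose two laws of the sample are within total variation distance $1/2$. Then every estimator has mean absolute error at least $|\tau-\tau'|/4$ under one of them. Likewise, every test errs with probability at least $1/4$ under one of them. In all examples $\alpha=0$, and $\tau=0$ unless stated otherwise.

*Sampling errors.* The symbol $e$ denotes a nonnegative random variable, possibly different at each use, with $\|e\|_{L^p}\le C_{K,p}\,n^{-1/2}$ for every finite $p$. By normality and Condition 1, each of $|\hat g_t-g_t|$, $|\hat D-\tau-g_T|$ and $|\hat\Sigma_{st}-\Sigma_{st}|$ is of this type. By Minkowski's inequality, so are their averages and root mean squares over any index set. By Hölder's inequality, so is $\sqrt n$ times a product of two of them.

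*Long lags.* If $s\in\mathcal E$ and $t\in\mathcal L\cup\{T\}$, then $t-s\ge T-2m+1\ge\lfloor T/2\rfloor$. Condition 3 therefore gives

$$
m^{-1}\sum_{s\in\mathcal E}|\gamma_{t-s}|\le4\omega\qquad(t\in\mathcal L\cup\{T\}). \tag{7}
$$

In the lower bounds we may assume $\omega\le1$. The classes grow with $\omega$, and replacing $\omega$ by $\min(\omega,1)$ changes the rates by at most a factor $K$.

### B.2 Proof of Theorem 5.1

**Upper bound.** Let $L(k)=m^{-1}\sum_{s\in\mathcal E}|g_s-k\Sigma_{s,T-1}|$. Its sample version is within $e$ of it, uniformly over $|k|\le K^2$. Since $|\kappa|\le K^2$, we get $L(\hat\kappa)\le L(\kappa)+e$. Now

$$
g_s-k\Sigma_{s,T-1}=\beta_s\beta_{T-1}(\kappa-k)-k\gamma_{T-1-s}.
$$

By Condition 2 and (7), $L(\kappa)\le4\omega|\kappa|$ and $L(\hat\kappa)\ge K^{-2}|\hat\kappa-\kappa|-4\omega|\hat\kappa|$. Hence

$$
|\hat\kappa-\kappa|\le4K^2\omega(|\hat\kappa|+|\kappa|)+e\le C\omega+e .
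$$

If $\omega\le1/(8K^2)$, substituting $|\hat\kappa|\le|\kappa|+|\hat\kappa-\kappa|$ improves this to $C|\delta|\omega+e$.

By (5), $|\tilde g-g_T|\le|A|\,|\hat\kappa-\kappa|+e$. Therefore

$$
|\tilde g-g_T|\le C|\hat A|\omega+e, \tag{8}
$$

and

$$
|\tilde g-g_T|\le C|\Delta\delta|\omega+e\qquad\text{if }\omega\le1/(8K^2). \tag{9}
$$

Put $\zeta=\hat V\hat g_{T-1}-\hat A(g_T+\hat g_{T-2})$. The second identity in (5) gives $|\zeta|\le e$. The expression in braces in (6) equals $\zeta-\hat A(\tilde g-g_T)$, so

$$
\hat\tau-\tau=(\hat D-\tau-g_T)-\frac{\tilde g-g_T}{1+\lambda\hat A^2}-\psi(\hat A)\zeta .
$$

Note that $|\hat A|\omega/(1+\lambda\hat A^2)=n^{-1/2}|\psi(\hat A)|$. With (8), this gives $|\hat\tau-\tau|\le(1+|\psi(\hat A)|)\,e$.

Since $|\psi'|\le\lambda\le K\sqrt n$, we have $|\psi(\hat A)|\le|\psi(A)|+\sqrt n\,e$. Also $|\psi(A)|\le\min(\lambda|A|,1/|A|)$ and $|A|\asymp|\Delta|$. Taking expectations,

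$$
E|\hat\tau-\tau|\le C\Big\{\frac1{\sqrt n}+\min\Big(|\Delta|\omega,\ \frac1{|\Delta|\sqrt n}\Big)\Big\}.
$$

The minimum is zero when $\Delta=0$. Otherwise it is at most the geometric mean of its two entries, which is $\omega^{1/2}n^{-1/4}$.

**Lower bound.** Let $P$ satisfy Assumption 1 with $\beta=\delta=1$, $\Delta=\eta$ and $\Gamma=I$. Changing only $\tau$, by $n^{-1/2}$, gives $\mathrm{KL}\le1/2$. So the risk is at least $n^{-1/2}/4$.

Next take the twin with $u=\frac12\min(\omega,\eta^{-2}n^{-1/2})$. Since $u\le1/2$, it satisfies Conditions 1 and 2 and has $\eta\le\Delta'\le2\eta$. It satisfies Condition 3 because the sum there has at most $T$ terms, each equal to $u$. By Lemma 4.2, $\mathrm{TV}\le\sqrt n\,\eta^2u\le1/2$. The effects differ by at least $\eta u$, which proves the local lower bound.

For the global bound, take $\eta=\omega^{-1/2}n^{-1/4}$ if $\omega\ge n^{-1/2}$. Otherwise the term $n^{-1/2}$ dominates. ∎

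### B.3 Proof of Theorem 5.2

**Lower bound.** Fix $h\ge0$ and $d_1,d_2\in[-1,1]$. For $|x|\le1/10$, put $p_1=1+x$ and $p_2=1-x$. Define a population $Q_x$ by

$$
\begin{aligned}
\beta_t^\top&=\big(p_1^{-1/2},\,(-1)^{T-t}p_2^{-1/2}\big)+3\cdot1(t=T)\big(p_1^{1/2},\,p_2^{1/2}\big),\\
\delta^\top&=\big(d_1p_1^{1/2},\,d_2p_2^{1/2}\big),\qquad\tau=-3x(d_1-d_2),\\
\gamma_k&=1(k=0)+(1+h-1/p_1)+(1+h-1/p_2)(-1)^k .
\end{aligned} \tag{10}
$$

For $s,t<T$, direct calculation gives

$$
\begin{aligned}
\Sigma_{st}&=1(s=t)+(1+h)\{1+(-1)^{s-t}\}, & g_t&=d_1+(-1)^{T-t}d_2,\\
\Sigma_{sT}&=(4+h)\{1+(-1)^{T-s}\}, & \tau+g_T&=4(d_1+d_2),\\
\Sigma_{TT}&=15+2h+9(p_1+p_2)=33+2h .
\end{aligned}
$$

None of these depends on $x$, so neither does the observable law.

We have $\|\beta_t\|^2=2/(1-x^2)$ for $t<T$, and $\|\beta_T\|^2<33$. When $T\ge5$ we have $m\ge2$, so the average of $(-1)^t$ over either block is at most $1/3$ in absolute value. Hence $G_{\mathcal E},G_{\mathcal L}\succeq\frac23\cdot\frac{10}{11}I$.

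Now take $(d_1,d_2)=(1,0)$, $h=\omega/2$ and $x\in\{0,\omega/10\}$. Both numbers $1+h-1/p_j$ are nonnegative, so $\Gamma\succeq I$. Their sum is at most $2h$, so $|\gamma_k-1(k=0)|\le\omega$ for all $k$. Both populations thus lie in $\mathcal P_2(\omega)$. Their pre-treatment gaps all equal one, and their effects differ by $0.3\,\omega$. The term $n^{-1/2}$ comes from B.2.

**Upper bound.** We use early outcomes as instruments for late ones, following the bridge-function idea of Imbens, Kallus and Mao (2021). For $w\in[-K^4,K^4]^{\mathcal E}$, define

$$
\hat c_t(w)=m^{-1}\sum_{s\in\mathcal E}w_s\hat\Sigma_{st},\qquad \bar\beta(w)=m^{-1}\sum_{s\in\mathcal E}w_s\beta_s .
$$

By (7), for each $t\in\mathcal L\cup\{T\}$,

$$
\sup_w|\hat c_t(w)-\beta_t^\top\bar\beta(w)|\le C\omega+e. \tag{11}
$$

Let $\hat w$ minimize the root mean square of $\hat g_t-\hat c_t(w)$ over $t\in\mathcal L$. By (11), this criterion is uniformly within $C\omega+e$ of $\|G_{\mathcal L}^{1/2}(\delta-\bar\beta(w))\|$.

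The choice $w_s=\beta_s^\top G_{\mathcal E}^{-1}\delta$ is feasible and has $\bar\beta(w)=\delta$. Hence $\|\bar\beta(\hat w)-\delta\|\le C\omega+e$. Applying (11) at $t=T$ shows that $\hat D-\hat c_T(\hat w)$ is within $C\omega+e$ of $\tau$. ∎

### B.4 Proof of Corollary 5.3

The upper bounds follow from $\mathcal S_q\subset\mathcal P_q(K/T)$. For the lower bounds, we first note that (4) holds whenever

$$
\sum_{k=0}^T|\gamma_k-1(k=0)|\le\tfrac14. \tag{12}
$$

Indeed, $\Gamma-I$ then has absolute row and column sums at most $1/2$. So $\Gamma\succeq I/2$, the $\ell^1$ operator norm of $\Gamma_T^{-1}$ is at most $2$, and $\|\phi\|_1\le1/2$. With $\omega=1/\{4(T+1)\}$, every population used in the lower bounds of B.2 and B.3 satisfies (12).

It remains to analyze $\hat\tau_{\rm match}$. On $\mathcal S_q$ we have $\Gamma\preceq2KI$, $B^\top B\succeq mK^{-2}I$ and $\|\beta_T-B^\top\phi\|\le2K$. Lemma 3.1 then gives

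$$
|b_{\rm match}|\le C/T. \tag{13}
$$

Let $\pi$ be the population slope of $Y_T$ on $Y_{\rm pre}$, with residual variance $s^2\le C$. Then $\hat D-\pi^\top\hat g_{\rm pre}$ has mean $\tau+b_{\rm match}$ and variance $2s^2/n$.

By normality, $\hat\pi$ is independent of the sample means. It has mean $\pi$ and covariance $s^2\Sigma_{\rm pre}^{-1}/(n-T-2)$. Since $\Sigma_{\rm pre}\succeq BB^\top$,

$$
E\{(\hat\pi-\pi)^\top\hat g_{\rm pre}\}^2\le\frac{s^2(\|\delta\|^2+2T/n)}{n-T-2}.
$$

For $n\ge2T+4$ it follows that

$$
E|\hat\tau_{\rm match}-\tau-b_{\rm match}|\le Cn^{-1/2}. \tag{14}
$$

Together, (13) and (14) prove the last claim. ∎

## Appendix C: Proof of Theorem 6.1

Let $H=\big||b_{\rm DiD}|-|b_{\rm match}|\big|$ be the regret of a wrong choice. On the classes considered, $H\le C$.

### C.1 Part (a), Upper Bound

By (4), $1-r_T\asymp1/T$ and $1/K\le1-\mathbf 1^\top\phi\le2$. Lemma 3.1 therefore gives constants $c_0,C_0>0$ such that:

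- if $|\Delta|\le c_0/T$, then $|b_{\rm DiD}|\le|b_{\rm match}|$;
- if $|\Delta|\ge C_0/T$, then $|b_{\rm match}|\le|b_{\rm DiD}|/2$, and so $|\Delta\delta|\le2H$.

Given a pilot estimate $\check\tau$, choose whichever of $\hat\tau_{\rm DiD}$ and $\hat\tau_{\rm match}$ is closer to it. By the triangle inequality, a wrong choice implies

$$
H\le2|\check\tau-\tau|+f, \tag{15}
$$

where $f=|\hat\tau_{\rm DiD}-\tau-b_{\rm DiD}|+|\hat\tau_{\rm match}-\tau-b_{\rm match}|$. Since $n\ge4T^2\ge2T+4$, (14) gives $Ef\le Cn^{-1/2}$.

*First rule.* Use $\check\tau=\hat D-\tilde g$. For $T\ge8K^3$, applying (9) with $\omega=K/T$ gives $|\check\tau-\tau|\le C_1|\Delta\delta|/T+e$.

If $|\Delta|<C_0/T$, then (15) bounds the regret by $CT^{-2}+e+f$. Otherwise a wrong choice implies $H\le4C_1H/T+e+f$, so $H\le2(e+f)$ once $T\ge8C_1$. For $T<\max(8K^3,8C_1)$, the bound $H\le C$ is already of order $T^{-2}$. Thus this rule has expected regret at most $C(n^{-1/2}+T^{-2})$.

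*Second rule.* If $|\hat A|\le c_0/(2KT)$, do not match. This can be wrong only when $|A|>c_0/(KT)$, and then $|\hat A-A|>c_0/(2KT)$. By Markov's inequality, that event has probability at most $CTn^{-1/2}$.

If $|\hat A|>c_0/(2KT)$, use the pilot $\check\tau=\hat D+\hat g_{T-2}-\hat V\hat g_{T-1}/\hat A$. Its error is at most $e+|\zeta|/|\hat A|\le Te$. By (15), this rule has expected regret at most $CTn^{-1/2}$.

For each $(n,T)$, use the rule with the smaller bound.

### C.2 Part (a), Lower Bound

Take $\beta=\delta=1$, $\Gamma=I$ and $\Delta=-\eta$, with $0<\eta<1$. Then $b_{\rm DiD}=-\eta$ and $b_{\rm match}=(1-\eta)/(T+1)$.

First let $\eta=1/(T+2)\pm1/(4\sqrt n)$. These two populations call for opposite choices, and each has $H\ge1/(4\sqrt n)$. Even if every $\theta_i$ were observed, their divergence would be only $\sum_iE\theta_i^2/(8n)=3/8$. So every guideline has expected regret at least $1/(16\sqrt n)$ in one of them.

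Next let

$$
v=\min\Big\{\frac1{4(T+1)},\ \frac{T^2}{\sqrt n}\Big\},\qquad\eta=\frac1{T+2+(T+1)v}.
$$

Then $(b_{\rm DiD},b_{\rm match})=(-\eta,\ \eta(1+v))$. Consider the twin with $u=v/(1+v)$, which satisfies (12). Neither estimator's expectation involves $\Sigma_{TT}$, so both biases shift by $\tau-\tau'=-\eta v$. They become $(-\eta(1+v),\ \eta)$.

The correct choice is now reversed, and $H=\eta v$ in both populations. Lemma 4.2 gives $\mathrm{TV}\le\sqrt n\,\eta^2v/2\le1/2$. Hence every guideline has expected regret at least $\eta v/4\asymp\min(T^{-2},Tn^{-1/2})$ in one of them.

### C.3 Part (b)

Use the family (10) with $h=0$ and $(d_1,d_2)=(1,-3/4)$. Because $T$ is even, the pre-treatment gaps average to one.

At $x=0$ we have $g_T=1$, $\Gamma=I$ and $B^\top B=TI$. So $b_{\rm DiD}=0$, and Lemma 3.1 gives $b_{\rm match}=1/(T+1)$.

At $x=-4/\{21(T+1)\}$ the observable law is the same, but $\tau$ is larger by $1/(T+1)$. Both biases therefore fall by $1/(T+1)$. In this population, $|\gamma_k-1(k=0)|$ equals $2x^2/(1-x^2)$ for even $k$ and $2|x|/(1-x^2)$ for odd $k$. The sum over $0\le k\le T$ is at most $(T+1)|x|/(1-|x|)<1/4$. So (12) holds, and both populations lie in $\mathcal S_2$.

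Every guideline is wrong with probability at least $1/2$ in one of the two, and its expected regret there is at least $1/\{2(T+1)\}$. By (13), always matching has regret at most $C/T$. ∎
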